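# A Short Proof for the Two-Median Problem on Manhattan Meshes

Claude

*Autonomous unpublished manuscript*

We consider the weighted two-median problem under the Manhattan ($L_1$) metric on a mesh whose $r$ requests occupy $m$ columns and $n$ rows ($m \ge n$). We give a short, self-contained proof of the theorem of Golin and Zhang that, for arbitrarily spaced rows and columns, the problem can be solved in $O(mn^2\log m)$ time and $O(r)$ space. The proof describes an optimal solution by two row indices and one weight, and evaluates costs by a closed formula. It also covers a case in which the original count of candidates fails on nonuniform meshes. For uniform $M\times N$ meshes, the same formula, combined with Monge matrix searching, gives an algorithm using $O(MN)$ time and space. Both algorithms are deterministic, and the bounds are worst-case bounds with unit-cost real arithmetic.

**Keywords:** two-median; mesh; weighted quantile; Monge matrix

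## 1. INTRODUCTION

The *$k$-median* problem asks where to place $k$ facilities so that the total weighted distance from a set of requests to their nearest facilities is as small as possible. It has exact polynomial time algorithms on lines [6] and trees [9], and the case $k=2$ on trees has been studied separately [4]. This article concerns two facilities on a rectangular mesh with the Manhattan metric.

Lau et al. [7] solved this problem on uniform meshes in $O(mn^2r)$ time, where the $r$ requests occupy $m$ columns and $n\le m$ rows. Tse and Lau [10] gave a faster 1.5-approximation. The main theorem of Golin and Zhang [5] is that $O(mn^2\log m)$ time and $O(r)$ space suffice for an exact solution, even on nonuniform meshes. Theirs is the only earlier argument for this bound that we know of. It restricts the columns or rows of the medians by a balance condition from [7]. To evaluate a solution, it constructs the bisector, cuts the Voronoi cells into rectangles and triangles, decomposes these into two-sided ranges, and appeals to priority search trees [8] for weighted sums over those ranges.

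Our proof has two steps. First, the coordinates of an optimal pair are determined, through weighted quantiles, by two row indices and the weight served by one median. This gives $O(mn^2)$ candidates. Second, an identity between absolute values expresses the cost of a candidate by nine sums of one kind, and a standard sweep computes these sums for $r$ candidates at a time. No decomposition of cells and no online range searching structure is needed. The only tools are sorting, binary search, and a binary tree of partial sums.

The first step also closes a gap. When the medians are farther apart vertically than horizontally, the proof of Lemma 7 in [5] counts $O(mn)$ solutions for each of $O(n)$ row pairs, by bounding the horizontal distance by $n$. On a nonuniform mesh, however, distances do not bound numbers of columns. If the columns are at $i/m$ and the rows are at the integers, all $m^2$ solutions on any two distinct rows fall into this case. That enumeration can therefore have size $\Theta(m^2n)$. Ours has size $O(mn^2)$ for every spacing.

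Several ingredients come from earlier work. Form (I) in Lemma 3 is the balance condition of [7] (see Lemmas 5 and 6 of [5]), restated with quantiles. Range sums in the coordinates $x$ and $x+y$ are used in [5]. The weighted median rule and the sweep are folklore. What we add is form (II) in Lemma 3, the common parametrization of the two forms, and the cost formula of Lemma 2.

For uniform $M\times N$ meshes, [5] obtains $O(MN^2)$ time in the worst case. It also obtains $O(MN\log N)$ time with high probability, for suitable random weights and $M$ polynomial in $N$. Our cost formula leads to $O(MN)$ time for all nonnegative weights. This result, unlike the first, uses the matrix searching algorithm of Aggarwal et al. [1]. Monge structure is a familiar tool for median problems on a line [2, 6].

Section 2 chooses an optimal pair and derives the cost formula. Section 3 proves the main theorem, with the sweep deferred to Section 5. Section 4 treats uniform meshes and is not needed for the main theorem.

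### 1.1. The Parameters

The input is a set $U$ of $r$ mesh vertices, called *requests*. Each request $u$ is given by its coordinates $(x_u,y_u)$ and a real weight $w(u)>0$. The nonempty columns are $x_1<\dots<x_m$ and the nonempty rows are $y_1<\dots<y_n$, with arbitrary real spacing. We assume $m\ge n$ and exclude the trivial case $r\le1$. Thus $2\le m\le r\le mn$ and $\log r=O(\log m)$.

We write $w(V)$ for the total weight of $V\subseteq U$, and $W=w(U)$. A *uniform* $M\times N$ mesh has, after scaling and translation, the vertex set $\{1,\dots,M\}\times\{1,\dots,N\}$. Arithmetic operations and comparisons on reals take unit time.

### 1.2. Problem Definitions

Let $d$ be the $L_1$ distance. The *cost* of a pair of points $s_1=(a,p)$, $s_2=(b,q)$ is

$$\mathit{cost}(s_1,s_2)=\sum_{u\in U}w(u)\min\{d(u,s_1),d(u,s_2)\}.$$

The two-median problem asks for a pair of vertices of minimum cost. A *nearest partition* $(V_1,V_2)$ of $U$ assigns each request to a closest point of the pair, with ties broken in any way.

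A pair is *ascending* if $a\le b$ and $p\le q$. It is *flat* if, in addition, $q-p\le b-a$. Every pair becomes ascending after relabeling its points and, if necessary, applying the reflection $y\mapsto-y$. It then becomes flat after exchanging the axes, if necessary. We call the four instances obtained by these isometries the *images* of the input.

## 2. PRELIMINARIES

### 2.1. One-Medians and Quantiles

For $V\subseteq U$ and $0<\lambda\le w(V)$, define the left and right *quantiles*

$$L(V,\lambda)=\min\{\xi: w(V\cap\{x\le\xi\})\ge\lambda\},\qquad R(V,\lambda)=\max\{\xi: w(V\cap\{x\ge\xi\})\ge\lambda\}.$$

Define the bottom and top quantiles $B(V,\lambda)$ and $T(V,\lambda)$ in the same way, with $y$ in place of $x$. Directly from the definition, quantiles are *local*: if $L(V,\lambda)=a$, and $V'$ agrees with $V$ on the half-plane $x\le a$, then $L(V',\lambda)=a$. The same holds for $R$, $B$, and $T$ with the corresponding half-planes.

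A *one-median* of a nonempty set $V$ is a point $s$ minimizing $\sum_{u\in V}w(u)d(u,s)$. The two coordinates can be optimized separately. The convex function $\xi\mapsto\sum_{u\in V}w(u)|x_u-\xi|$ has right derivative $2w(V\cap\{x\le\xi\})-w(V)$, so its smallest minimizer is $L(V,w(V)/2)$. By symmetry, the one-medians form a rectangle with lower left corner $(L,B)$ and upper right corner $(R,T)$, all evaluated at $(V,w(V)/2)$.

**Lemma 1.** *In the input or its reflection, there is an optimal ascending pair of distinct vertices on nonempty rows and columns with the following property. For every nearest partition, the numbers $\lambda=w(V_1)/2$ and $\mu=w(V_2)/2$ are positive, and*

$$a=L(V_1,\lambda),\quad p=B(V_1,\lambda),\quad b=R(V_2,\mu),\quad q=T(V_2,\mu).\tag{1}$$

**Proof.** Moving a point of a pair to a one-median of its part, or anywhere if that part is empty, does not increase the cost. Hence the minimum cost over the whole plane is attained on nonempty rows and columns. Among these optimal pairs, choose one with $d(s_1,s_2)$ largest, and make it ascending.

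No part of a nearest partition is empty. Otherwise, since $r\ge2$, we could lower the cost by moving the unused point to a request different from the other point. In particular, $s_1\ne s_2$. By optimality, each $s_k$ is a one-median of $V_k$. Finally, $s_1$ is the lower left one-median of $V_1$ and $s_2$ is the upper right one-median of $V_2$, because otherwise moving them there would preserve optimality and increase their distance. ∎

### 2.2. The Cost Formula

Fix an ascending pair and put $t=(a+b+p+q)/2$. For a point $u=(x,y)$, let $\bar x$ be the point of $[a,b]$ nearest to $x$, and let $\bar y$ be the point of $[p,q]$ nearest to $y$. We have $|x-a|-|x-b|=2\bar x-a-b$, and similarly for $y$. Therefore

$$d(u,s_1)-d(u,s_2)=2(\bar x+\bar y-t).\tag{2}$$

The number $t-\bar y$ is within $(q-p)/2$ of $(a+b)/2$, and $t-\bar x$ is within $(b-a)/2$ of $(p+q)/2$. Thus

$$a\le t-\bar y\le b\ \text{ if the pair is flat},\qquad p<t-\bar x<q\ \text{ otherwise}.\tag{3}$$

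**Lemma 2.** *Every ascending pair satisfies*

$$\mathit{cost}(s_1,s_2)\le\sum_{u=(x,y)\in U}w(u)\left(|x-a|+|x-b|-\frac{b-a}{2}+\frac{|y-p|+|y-q|}{2}-|x+\bar y-t|\right),\tag{4}$$

*with equality if the pair is flat.*

**Proof.** Put $z=t-\bar y$. By (2), the smaller of the two distances from $u$ equals their average minus $|\bar x-z|$. The triangle inequality gives $|\bar x-z|\ge|x-z|-|x-\bar x|$. For a flat pair this is an equality, because $z\in[a,b]$ by (3), so $\bar x$ lies between $x$ and $z$. Now substitute $|x-\bar x|=(|x-a|+|x-b|-(b-a))/2$ and sum over $U$. ∎

## 3. AN ALGORITHM FOR NONUNIFORM MESHES

Let $U_{\le i}$ be the set of requests in rows $y_1,\dots,y_i$, and let $U_{\ge j}$ be the set of requests in rows $y_j,\dots,y_n$. Locality allows us to replace the unknown sets in (1) by sets of these kinds.

**Lemma 3.** *For some $i,j\in\{1,\dots,n\}$ and some $\lambda,\mu>0$ with $\lambda+\mu=W/2$, the pair of Lemma 1 has one of the forms*

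$$s_1=\big(L(U,\lambda),\,y_i\big),\qquad s_2=\big(R(U,\mu),\,y_j\big);\tag{I}$$

$$s_1=\big(L(U_{\le i},\lambda),\,B(U,\lambda)\big),\qquad s_2=\big(R(U_{\ge j},\mu),\,T(U,\mu)\big).\tag{II}$$

**Proof.** Suppose the pair is flat. Then $a<b$, since $s_1\ne s_2$. By (2) and (3), some nearest partition puts all requests with $x\le a$ in $V_1$ and all requests with $x\ge b$ in $V_2$. By locality, $U$ can replace $V_1$ and $V_2$ in the formulas (1) for $a$ and $b$. This gives (I).

Otherwise, let $V_1$ consist of the requests with $\bar x+\bar y\le t$, and let $V_2=U\setminus V_1$. This is a nearest partition by (2). By (3), all requests with $y\le p$ lie in $V_1$ and all requests with $y\ge q$ lie in $V_2$. Locality gives $p=B(U,\lambda)$ and $q=T(U,\mu)$.

Again by (3), both $t-a$ and $t-b$ lie strictly between $p$ and $q$. So a request with $x\le a$ lies in $V_1$ exactly when $y\le t-a$, and a request with $x\ge b$ lies in $V_2$ exactly when $y>t-b$. Let $y_i$ be the last row with $y_i\le t-a$, and let $y_j$ be the first row with $y_j>t-b$. Locality gives $a=L(U_{\le i},\lambda)$ and $b=R(U_{\ge j},\mu)$, which is (II). ∎

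Lemma 5 in Section 5 shows that the costs of any $r$ pairs can be computed in $O(r\log r)$ time and $O(r)$ space. Together with Lemma 3, this yields the main theorem.

**Theorem 1** (Theorem 1 of [5]). *On an arbitrarily spaced mesh whose $r$ requests occupy $m$ columns and $n\le m$ rows, an optimal two-median can be found in $O(mn^2\log m)$ worst-case time and $O(r)$ space.*

**Proof.** We process the input and its reflection in turn. After sorting the requests, we loop over $i=1,\dots,n$ and, inside this loop, over $j=n,\dots,1$. We maintain the column weights of $U_{\le i}$ and $U_{\ge j}$ by adding one row at a time. This takes $O(m)$ time for each $(i,j)$.

Fix $(i,j)$ and put $\mu=W/2-\lambda$. Each of the six quantiles in (I) and (II) changes, or ceases to be defined, only where its argument passes a cumulative column or row weight of its set. This gives $O(m)$ cut points for $\lambda$ in $(0,W/2)$. On each of the resulting open intervals, each of the two pairs is constant or undefined. We sort the cut points, and try each cut point and the midpoint of each interval. For each value tried, we find the quantiles by binary search in the cumulative weights, and output those of the pairs (I) and (II) that are defined. This takes $O(m\log m)$ time and $O(m)$ space.

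In total we generate $O(mn^2)$ pairs of vertices in $O(mn^2\log m)$ time, and one of them is optimal by Lemma 3. We evaluate them by Lemma 5 in batches of $r$ as they are generated, and keep only the best. The space is $O(r)$, and the evaluation time is $O((mn^2/r+1)\,r\log r)=O(mn^2\log m)$. ∎

## 4. AN ALGORITHM FOR UNIFORM MESHES

On a uniform mesh, $t$ takes only $O(M+N)$ values, and we can minimize the right side of (4) for each of them separately. We process all four images. The vertex set of the current image is written $\{1,\dots,M\}\times\{1,\dots,N\}$, with no assumption on which side is longer.

The first three terms in (4) sum to $\alpha(a)+\beta(b)$, where

$$\alpha(a)=\sum_{u\in U}w(u)|x_u-a|+\frac{Wa}{2},\qquad \beta(b)=\sum_{u\in U}w(u)|x_u-b|-\frac{Wb}{2}.$$

For $\sigma=2,\dots,2M$, let $C(\sigma)$ be the minimum of $\alpha(a)+\beta(b)$ over $a,b\in\{1,\dots,M\}$ with $a+b=\sigma$. Every minimizer has $a\le b$, since otherwise exchanging $a$ and $b$ would save $W(a-b)$.

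The successive differences of $\alpha$ form a nondecreasing list, and so do those of $\beta$. Hence $C(\sigma)-C(2)$ is the sum of the $\sigma-2$ smallest members of the two lists together. It follows that $C$ is convex. Given $\alpha$ and $\beta$, the standard merge of the two lists computes $C$, with a minimizer for every $\sigma$, in $O(M)$ time.

Let $y^*=B(U,W/2)$. For $t\in\{2,\tfrac52,3,\dots,M+N\}$, put

$$I_t=\{k\in\{1,\dots,N\}:1\le t-k\le M\}.$$

This is an interval of at most $\min(M,N)$ integers. Define a matrix $E_t$, with rows indexed by the $p\in I_t$ with $p\le y^*$ and columns indexed by the $q\in I_t$ with $q\ge y^*$, by

$$E_t(p,q)=C(2t-p-q)+\sum_{u=(x,y)\in U}w(u)\left(\frac{|y-p|+|y-q|}{2}-|x+\bar y-t|\right).\tag{5}$$

Here $\bar y$ is taken with respect to $[p,q]$, and $2t-p-q$ is an integer in $[2,2M]$. Empty matrices are ignored. The pair *associated* with an entry is $(a,p),(b,q)$, where $(a,b)$ is the stored minimizer for $C(2t-p-q)$.

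**Lemma 4.** *The pair associated with a smallest entry, over all $t$ and all four images, is optimal.*

**Proof.** By Lemma 2, every entry is at least the cost of its associated pair. It therefore suffices to find an entry that is at most the optimal cost.

Property (1) is preserved by exchanging the axes. So some image has a flat optimal pair satisfying (1). Since $p\le q$, the requests with $y\le q$ carry at least half the weight of each of $V_1$ and $V_2$. Those with $y<p$ carry less than half the weight of $V_1$ and at most half the weight of $V_2$. Hence $p\le y^*\le q$. For $t=(a+b+p+q)/2$, we have $p,q\in I_t$ by (3), so $E_t(p,q)$ is an entry. It is at most the optimal cost, because $C(a+b)\le\alpha(a)+\beta(b)$ and equality holds in (4). ∎

A matrix $A$ is *Monge* if $A(i,j)+A(i',j')\le A(i,j')+A(i',j)$ whenever $i<i'$ and $j<j'$. We use the following result of [1]: if each entry of a $k\times k'$ Monge matrix can be computed in constant time, then a minimum of every row can be found in $O(k+k')$ total time.

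**Theorem 2.** *On a uniform $M\times N$ mesh with arbitrary nonnegative weights, an optimal two-median can be found in $O(MN)$ worst-case time and space.*

**Proof.** For every row $k$ and every $\xi\in\{1,\tfrac32,\dots,M\}$, tabulate $\rho(k,\xi)=\sum_{u:\,y_u=k}w(u)|x_u-\xi|$. Then tabulate

$$H(k,\xi)=\sum_{k'\le k}\rho(k',\xi),\qquad D_t(k)=\sum_{k'\in I_t,\ k'\le k}\rho(k',t-k')\quad(k\in I_t).$$

With prefix sums, these tables take $O(MN)$ time and space, as do $\alpha$, $\beta$, and the sums $\sum_uw(u)|y_u-k|$. Splitting the requests at rows $p$ and $q$ gives

$$\sum_{u=(x,y)\in U}w(u)|x+\bar y-t|=\big[H(p,t-p)-D_t(p)\big]+\big[D_t(q)+H(N,t-q)-H(q,t-q)\big].$$

Thus each entry (5) can be computed in constant time. Moreover, for fixed $t$, it equals $C(2t-p-q)$ plus a function of $p$ plus a function of $q$. By convexity of $C$, for $p<p'$ and $q<q'$,

$$E_t(p,q)+E_t(p',q')\ge E_t(p,q')+E_t(p',q).$$

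So $E_t$ is Monge once its columns are reversed, and its smallest entry can be found in $O(\min(M,N))$ time. There are $O(M+N)$ matrices, so the total time is $O(MN)$. Lemma 4 then gives an optimal pair. ∎

## 5. BATCHED RANGE QUERIES

It remains to supply the evaluation step of Theorem 1. The mesh is again arbitrary.

**Lemma 5.** *The costs of any list of at most $r$ pairs can be computed in $O(r\log r)$ time and $O(r)$ space.*

**Proof.** By handling the four images separately, we may assume that all the pairs are flat. For a *key* $\kappa\in\{x,\ y,\ x+y\}$, define

$$S_\kappa(\eta,\tau)=\sum_{u\in U:\ y_u\le\eta}w(u)\,|\kappa(u)-\tau|.$$

Splitting the last term of (4) at rows $p$ and $q$ gives

$$\begin{aligned}\mathit{cost}(s_1,s_2)={}&S_x(\infty,a)+S_x(\infty,b)-\tfrac12W(b-a)+\tfrac12S_y(\infty,p)+\tfrac12S_y(\infty,q)\\&-S_x(p,t-p)-\big[S_{x+y}(q,t)-S_{x+y}(p,t)\big]-\big[S_x(\infty,t-q)-S_x(q,t-q)\big].\end{aligned}$$

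For each key we therefore have $O(r)$ queries $(\eta,\tau)$, all known in advance.

Build a balanced binary tree whose leaves are the requests in order of $\kappa$ (see [3] for an array version). Each node stores the sums of $w(u)$ and of $w(u)\kappa(u)$ over the *active* leaves below it. Initially no leaf is active. Sort the requests by $y_u$, and process the queries in increasing order of $\eta$. Before answering $(\eta,\tau)$, activate all remaining requests with $y_u\le\eta$, updating one leaf-to-root path for each.

A search for $\tau$ then gives the two sums $w^-,K^-$ over the active requests with $\kappa(u)\le\tau$, and the two sums $w^+,K^+$ over the other active requests. The answer is $(\tau w^--K^-)+(K^+-\tau w^+)$. Each activation and each query takes $O(\log r)$ time, and the space is $O(r)$. ∎

This completes the proof of Theorem 1.
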